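# Uniform Topological Compliance: Counting and Sampling Persistence-Equivalent Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graphs share one persistence diagram (PD). Ji, Roy and Garg gave sound and complete generators for the graphs with a prescribed PD, but no bound on the time needed to obtain a graph and no control of its distribution. We supply both for the degree filtration. For a target with $n$ vertices, $m$ edges and maximum degree $K$, we count the realizations exactly in time $\min\{n^{O(K^2)},\,2^{O(m^{3/4})}n^{O(1)}\}$, and then draw exactly uniform samples in polynomial time each. At bounded degree this extends to filtrations computed by a fixed number of message-passing rounds. Without uniformity, all realizations can be listed with delay $f(K)\,n^{O(1)}$. We also characterize the realizable diagrams by numerical conditions and locate the boundary of tractability. Realizability is a maximum-flow problem if at most one component is alive at a time, and it is NP-complete if two are allowed.

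## 1 Introduction

Persistent homology records how the components and cycles of a graph appear along a filtration, and it is widely used as a feature in graph learning [13]. To find out what this feature determines, one needs graphs that agree in it and vary otherwise. Ji, Roy and Garg [1] therefore asked for generators that are *sound* (every output has the target PD) and *complete* (every graph with that PD is a possible output).

They gave two. Their local sampler may reach a dead end and have to restart. Their main theorem [1, Theorem 4.2] shows that a constraint program describes exactly the required graphs, and leaves the search to a general solver. Neither method has a guarantee on the time to a first graph, even at bounded degree, and both exhaust their budgets on some benchmark targets.

**Why uniformity?** Completeness says little about diversity. Given one realization, we can draw a random graph, return it if it matches the target, and return the known realization otherwise. This generator is sound and complete, yet it may almost always return the same graph. Statistical comparisons within a PD class need a known distribution on that class.

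*Table 1: Summary of results. Here $L$ is the number of distinct degrees and $cc_{\max}$ is the largest number of components alive at one time.*

| Targets | Result | Time | Statement |
|---|---|---|---|
| Degree filtration | Exact count, uniform samples | $\min\{n^{O(K^2)},2^{O(m^{3/4})}n^{O(1)}\}$ | Theorem 3.2 |
| Message passing, bounded degree and depth | Exact count, uniform samples | Polynomial | Theorem 3.3 |
| Degree filtration | List of all realizations | $f(K)\,n^{O(1)}$ per graph | Theorem 4.1 |
| Degree filtration | Decision, one realization | $n^{O(L^2)}$ | Corollary 4.4 |
| Degree filtration, $cc_{\max}=1$ | Decision, one realization | Polynomial | Corollary 4.4 |
| Degree filtration, $cc_{\max}=2$ | Decision | NP-complete | Theorem 5.1 |

**Contributions.**

**(1) Uniform generation (Section 3).** We strengthen completeness to exact uniformity. The running time is polynomial at bounded degree and subexponential in $m$ on all degree targets.

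**(2) Generation from arithmetic conditions (Section 4).** We give a complete generator that never reaches a dead end and whose exponent does not depend on $K$. We also characterize the degree-PDs of simple graphs.

**(3) A sharp limit (Section 5).** Unless $\mathrm{RP}=\mathrm{NP}$, no generator works in polynomial time on all targets. Two off-diagonal points in the 0-dimensional diagram already give hardness. The appendix of [1] notes that constraint solving is NP-hard in general, but gives no reduction to instances that come from diagrams.

**Related Works.** Work on fibers of the persistence map fixes the space and varies the filter [4, 5], whereas here the graph is unknown. Our tools come from degree-constrained graphs. Sampling from a counting recurrence is the method of Nijenhuis and Wilf [6]. Recurrences on residual degrees count graphs with a given degree sequence [7], and Zhu [8] uses them for connected graphs with a given joint-degree matrix. A PD also constrains the components of every sublevel graph and their ages, and our recurrence is designed to track these.

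Section 4 builds on joint-degree realization [2, 3] and on the classical switch that joins two components [9]. Presburger descriptions of bounded-degree graphs go back to Kopczyński and Tan [10]; see also [11] for connected graphs. Hartung and Nichterlein [12] found a similar combination of NP-hardness and fixed-parameter tractability for degree sequences of acyclic digraphs.

## 2 Background and Preliminaries

Graphs are finite and simple unless stated otherwise. We use the conventions of [1]. Given values on the vertices, each edge takes the larger value of its endpoints, and vertices and edges are inserted in order of value. Each vertex starts a bar of $\mathcal P_0$. An edge joining two components ends the bar of the younger one. An edge of value $k$ inside a component adds $(k,\infty)$ to $\mathcal P_1$. Bars $(k,k)$ are kept. The diagram of a disjoint union is the sum of the diagrams, as multisets.

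A *target* $D=(\mathcal P_0,\mathcal P_1)$ is given as a list of points. Let $a_1\le\dots\le a_n$ be the births in $\mathcal P_0$. We write $n_k(D)$ for the number of these equal to $k$, and $L$ for the number of distinct ones. Put
$$K=a_n,\qquad m=\tfrac12\sum_i a_i,\qquad cc_{\max}=\max_k\,|\{(b,d)\in\mathcal P_0:b\le k<d\}|.$$

**Definition 2.1.** $\mathcal H(D)$ is the set of graphs on $[n]$ in which vertex $i$ has degree $a_i$ and whose degree filtration has diagram $D$. Its members are the *realizations* of $D$.

These are the graphs described by the constraint program of [1]. A uniformly random relabeling turns a uniform member of $\mathcal H(D)$ into a uniform graph on $[n]$ with degree-PD $D$.

For degree targets we assume that $1\le K<n$, that $|\mathcal P_1|\le m$, that every finite coordinate is some $a_i$, and that bars born at $0$ are infinite. All other targets are trivial or unrealizable.

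Let $\Delta$ be a diagram with $c\ge1$ infinite bars in dimension 0, and let $e\ge c-1$. Define $\operatorname{mg}_{k,e}(\Delta)$ as follows. Keep one of those $c$ bars with the least birth, end the others at $k$, and add $e-c+1$ copies of $(k,\infty)$ in dimension 1.

**Lemma 2.2.** *Let $F$ have values at most $k$ and diagram $\Delta$. If adding $e$ edges of value $k$ makes $F$ connected, the new diagram is $\operatorname{mg}_{k,e}(\Delta)$.*

Indeed, these edges can be inserted last. Then $c-1$ of them join components and the rest close cycles.

## 3 Uniform Generation

### 3.1 Producing Uniform Samples for Degree Filtrations

A construction that proceeds level by level must remember all live components. We instead take apart one connected graph at its last vertex, which needs much less information.

A *piece* is a connected graph $F$ on a nonempty set $S\subseteq[n]$ with $\deg_F(i)\le a_i$ for all $i\in S$. It is filtered by the values $a_i$. The *residual* of $i$ is $a_i-\deg_F(i)$. The *signature* of $F$ is $\sigma=(\Delta,r,\rho)$, where

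- $\Delta$ is the diagram of $F$;
- $r_j$ is the number of vertices of residual $j$, for $0\le j\le K$;
- $\rho$ is the residual of $\max S$.

Write $n_k(\sigma)=n_k(\Delta)$. Let $C(\sigma)$ be the number of pieces of signature $\sigma$ on a fixed set with $n_k(\sigma)$ vertices of each value $k$. The choice of set does not matter, since the increasing bijection between two such sets preserves values. The signature of a single vertex has $C(\sigma)=1$.

Suppose $\sigma$ has at least two vertices, and let $k\ge k'$ be its two largest values, counted with multiplicity. A *split* of $\sigma$ consists of $\sigma_1=(\Delta_1,r^1,\rho_1)$, $\sigma_2=(\Delta_2,r^2,\rho_2)$ and $x\in\mathbb N^K$ such that $x_j\le r^2_j$, $1\le|x|\le\rho_1$, and
$$\Delta=\operatorname{mg}_{k,|x|}(\Delta_1+\Delta_2),\qquad \rho=\rho_1-|x|,$$
$$r=r^1+r^2+\mathbf e_\rho-\mathbf e_{\rho_1}+\sum_{j=1}^K x_j(\mathbf e_{j-1}-\mathbf e_j).$$
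Here $|x|=\sum_jx_j$ and the $\mathbf e_j$ are unit vectors. A split describes joining the last vertex of the first piece to $x_j$ vertices of residual $j$ in the second. Its *weight* is
$$w=\prod_i\binom{n_i(\sigma)-[i=k]-[i=k']}{n_i(\sigma_1)-[i=k]}\ \prod_{j=1}^K\binom{r^2_j}{x_j},$$
where a binomial coefficient with lower index out of range is zero.

**Proposition 3.1.** *If $\sigma$ has at least two vertices, then*
$$C(\sigma)=\sum_{\text{splits of }\sigma} w\,C(\sigma_1)\,C(\sigma_2).\tag{1}$$

The recurrence has no subtraction, so it can also be used to construct graphs.

> **Theorem 3.2 (Uniform compliance).** *Given a target $D$, a deterministic algorithm computes $|\mathcal H(D)|$ and a table in time*
> $$\min\{n^{O(K^2)},\ 2^{O(m^{3/4})}n^{O(1)}\}.$$
> *With random access to the table, a bijection $\{0,\dots,|\mathcal H(D)|-1\}\to\mathcal H(D)$ can be evaluated in time $n^{O(1)}$, with an absolute exponent. If $D$ is realizable, evaluating it at a uniform integer gives a generator with the following properties.*
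>
> 1. **Soundness:** *every output belongs to $\mathcal H(D)$.*
> 2. **Uniform completeness:** *each member of $\mathcal H(D)$ has probability exactly $1/|\mathcal H(D)|$.*
> 3. **No failure:** *every run returns a graph.*

Drawing the integer from fair bits takes fewer than two trials on average. The proofs are in Appendix B.

### 3.2 Producing Uniform Samples for Other Filtration Schemes

In this subsection $\Phi$ is any vertex-based filtration scheme, the $a_i$ are its target values, and $K$ is a separate bound on the degree.

A *local rule* consists of a finite set $\mathcal Q$ of states, a value for each state, and a set $\mathcal A$ of pairs $(s,\lambda)$, where $s\in\mathcal Q$ and $\lambda$ is a multiset of at most $K$ states. A *run* on a graph $H$ gives each vertex $i$ a state of value $a_i$, such that this state and the multiset of neighboring states form a pair in $\mathcal A$. The rule *checks* $\Phi$ if every graph $H$ on $[n]$ of maximum degree at most $K$ has exactly one run when $\Phi_H=a$, and none otherwise.

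> **Theorem 3.3.** *Fix $K$ and $|\mathcal Q|$. Given a target $D$ and a rule checking $\Phi$, the graphs $H$ of maximum degree at most $K$ with $\Phi_H=a$ and diagram $D$ can be counted exactly and sampled uniformly in polynomial time.*

**(a) Message passing.** Suppose $\Phi$ is computed by a fixed number $d$ of message-passing rounds from constant initial features. This includes average neighbor degree and filtrations learned by a graph neural network, as in [13]. Then $\Phi_H(v)$ is a function of $\chi_d(v)$, where $\chi_0$ is constant and
$$\chi_{j+1}(v)=\bigl(\chi_j(v),\{\!\{\chi_j(u):u\sim v\}\!\}\bigr).$$
Take the finitely many possible lists $(\chi_0,\dots,\chi_d)$ as states, and these equations as the rule. By induction on $j$, the equations have exactly one solution on each graph.

**(b) Katz centrality and PageRank.** Both are defined by one linear equation per vertex, involving only the values and degrees of that vertex and its neighbors. The solution is unique when the damping parameter lies in $(0,1/K)$ for Katz, or in $(0,1)$ for PageRank. Pairs (target value, degree) serve as states, so Theorem 3.3 applies when $K$ and $L$ are bounded.

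## 4 Generation via Arithmetic Conditions

### 4.1 Producing All Realizations at Bounded Degree

We return to the degree filtration. To avoid dead ends, it is enough to know which terms of (1) are nonzero. For fixed $K$, regard a diagram as the vector of its $O(K^2)$ multiplicities. A set of vectors is *semilinear* if it is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_s$.

> **Theorem 4.1.** *For each $K$, the degree-PDs of graphs of maximum degree at most $K$ form a semilinear set that can be computed from $K$. Moreover, for a computable function $f$:*
>
> 1. *realizability can be decided in time $f(K)n^{O(1)}$;*
> 2. *$\mathcal H(D)$ can be listed without repetition with delay $f(K)n^{O(1)}$;*
> 3. *there is a sound and complete generator that runs in time $f(K)n^{O(1)}$ and never fails on a realizable target.*

This is consistent with the impossibility result [1, Theorem 3.10], because our generator uses the whole diagram from its first step.

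### 4.2 A Characterization at Arbitrary Degree

Once the pattern of merges is fixed, realizability depends only on numbers of vertices and edges.

**Definition 4.2.** A *plan* is a rooted forest in which each node $t$ has a size $n_t\ge1$ and a level $k_t\ge0$. Levels increase strictly toward the roots. Write $s\preceq t$ if $s$ is $t$ or a descendant of $t$, and let $c_t$ be the number of children of $t$. The plan also has integers $J_{st}\ge0$ for $s\preceq t$. With $m_t=\sum_{s\preceq t}J_{st}$, we require:

- **(P1)** $J_{tt}\le\binom{n_t}{2}$, and $J_{tu}\le n_tn_u$ for $t\prec u$;
- **(P2)** $m_t+\sum_{u\succeq t}J_{tu}=k_tn_t$;
- **(P3)** $\sum_{s\preceq t'}J_{st}\ge1$ for each child $t'$ of $t$;
- **(P4)** $m_t\ge n_t+c_t-1$.

To define the diagram $D_t$, sum the diagrams of the children of $t$, add $n_t$ bars $(k_t,\infty)$ in dimension 0, and apply $\operatorname{mg}_{k_t,m_t}$. The diagram of the plan is the sum of $D_t$ over the roots.

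> **Theorem 4.3.** *A target is realizable if and only if it is the diagram of a plan. A plan can be turned into a realization in polynomial time.*

**Corollary 4.4.** *One can decide realizability and construct a realization*

1. *in polynomial time when $cc_{\max}=1$;*
2. *in time $n^{O(L^2)}$ in general.*

Neither part restricts the size of the degrees. By the observation in the introduction, each gives a sound and complete generator with the same time bound. The proofs are in Appendix C.

## 5 Fundamental Limitations to Efficient Generation

The experiments in [1] identify $cc_{\max}$ as the main driver of solver time. In the worst case, the change in complexity occurs between the values 1 and 2.

> **Theorem 5.1.** *Deciding whether a target is the degree-PD of a simple graph is NP-complete. This holds even when $\mathcal P_0$ has only two off-diagonal points, so that $cc_{\max}\le2$. It also holds if, in addition, only one of these points is infinite, so that all realizations are connected.*

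A vertex that is the only one of its degree has its numbers of lower and higher neighbors fixed by the diagram. We place many such vertices between four nearly complete blocks. Every realization must divide them between two components so that two families of sums balance, and this encodes a satisfiability problem. Appendix D has the details.

**Corollary 5.2.** *Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial-time algorithm finds a realization of every realizable target with inverse-polynomial probability, even when $cc_{\max}\le2$.*

Indeed, we could run such an algorithm polynomially often on any input, with a time limit, and check its outputs. This would place the problem of Theorem 5.1 in RP. So the promise in [1] that the target comes from a hidden graph does not remove the difficulty.

## 6 Conclusion

At bounded degree, graphs with a prescribed degree-PD can be counted and sampled uniformly in polynomial time, and the same holds for message-passing filtrations of fixed depth. At unbounded degree, a realization can still be found efficiently if there are few distinct degrees or only one live component. With two live components the problem is NP-complete.

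## References

[1] M. Ji, I. Roy, V. Garg. Exact topological compliance: Generating persistence-equivalent graphs. NeurIPS 2026. arXiv:2610.18856.

[2] G. Amanatidis, B. Green, M. Mihail. Graphic realizations of joint-degree matrices. arXiv:1509.07076.

[3] É. Czabarka, A. Dutle, P. L. Erdős, I. Miklós. On realizations of a joint degree matrix. arXiv:1302.3548.

[4] J. Curry. The fiber of the persistence map for functions on the interval. arXiv:1706.06059.

[5] J. Leygonie, U. Tillmann. The fiber of persistent homology for simplicial complexes. arXiv:2104.01372.

[6] A. Nijenhuis, H. S. Wilf. *Combinatorial Algorithms*, 2nd ed. Academic Press, 1978.

[7] A. Kaygun. Enumerating labeled graphs that realize a fixed degree sequence. arXiv:2101.02299.

[8] J. Zhu. Quasipolynomial-time counting of connected unlabeled graphs: Joint-degree matrices and beyond. arXiv:2612.23890.

[9] S. L. Hakimi. On realizability of a set of integers as degrees of the vertices of a linear graph. I. *J. SIAM* 10, 1962.

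[10] E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. arXiv:1304.0829.

[11] Arithmetic spectra of connected graphs with local incidence constraints. arXiv:2612.16420.

[12] S. Hartung, A. Nichterlein. NP-hardness and fixed-parameter tractability of realizing degree sequences with directed acyclic graphs. arXiv:1110.1510.

[13] C. Hofer, F. Graf, B. Rieck, M. Niethammer, R. Kwitt. Graph filtration learning. ICML 2020.

[14] S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.

[15] D. C. Cooper. Theorem proving in arithmetic without multiplication. *Machine Intelligence* 7, 1972.

[16] T. J. Schaefer. The complexity of satisfiability problems. STOC 1978.

[17] D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7, 1957.

[18] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.* 9, 1957.

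---

# Appendix

## A Limitations and Future Directions

Our results are worst-case bounds, and we have not implemented the algorithms. The function $f$ in Theorem 4.1 comes from quantifier elimination, and we do not estimate it. Uniformity is over labeled graphs rather than isomorphism classes. The encoding of [1] also covers triangle counts, clique counts, clustering and closeness, for which we give no algorithm. We do not know whether uniform sampling is possible in time $f(K)n^{O(1)}$.

## B Proofs in Section 3

**Proof of Proposition 3.1.** Let $F$ be a piece on $S$, and let $v>v'$ be the two largest elements of $S$. Let $F_2$ be the component of $F-v$ containing $v'$, and put $F_1=F-V(F_2)$. Every other component of $F-v$ is adjacent to $v$, so $F_1$ is connected. The edges between $F_1$ and $F_2$ join $v$ to a nonempty set $X\subseteq V(F_2)$.

Conversely, take a partition $S=S_1\sqcup S_2$ with $v\in S_1$ and $v'\in S_2$, and pieces $F_1,F_2$ on its parts. Take a nonempty set $X$ of vertices of positive residual in $F_2$, with $|X|$ at most the residual of $v$ in $F_1$. Joining $v$ to $X$ gives a piece $F$, and $F_2$ is a component of $F-v$. The two constructions are inverse to each other.

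Let $x_j$ count the vertices of $X$ with residual $j$ in $F_2$. The joining edges have value $k$. By Lemma 2.2, $F$ has signature $\sigma$ exactly when the signatures of $F_1,F_2$ and the vector $x$ form a split of $\sigma$. The first product in $w$ counts the partitions, and the second counts the sets $X$. ∎

**Proof of Theorem 3.2.** *Several components.* Let $C_0(\Delta)$ be $C(\sigma)$ for the signature with diagram $\Delta$ and all residuals zero. For a sub-multiset $D'\le D$, let $Z(D')$ count the graphs with diagram $D'$ and all residuals zero, on a fixed set with the appropriate values. Then $Z(\emptyset)=1$ and $Z(D)=|\mathcal H(D)|$. If $D'\neq\emptyset$ has no vertices, then $Z(D')=0$. Otherwise let $k$ be its largest vertex value. Removing the component of the last vertex gives
$$Z(D')=\sum_{\Delta\le D'}\ \prod_i\binom{n_i(D')-[i=k]}{n_i(\Delta)-[i=k]}\ C_0(\Delta)\,Z(D'-\Delta).\tag{2}$$

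*The table.* Call $(\Delta,r,\rho)$ *admissible* if:

- $\Delta$ has one infinite bar in dimension 0, and its remaining points form a sub-multiset of $D$;
- $n_k(\Delta)\le n_k(D)$ for every $k$;
- $\sum_jr_j=\sum_kn_k(\Delta)$, $\sum_j jr_j\le2m$ and $\rho\le K$.

The operation $\operatorname{mg}$ never removes a finite bar or a cycle, and residuals never exceed values. Hence the nonzero terms of (2), and those of (1) for an admissible $\sigma$, involve only admissible signatures.

Let $B=\prod_p(1+\mu_p)$, where $\mu_p$ is the multiplicity of the point $p$ in $D$ and the two dimensions are treated separately. Let $R$ be the number of vectors $(r_1,\dots,r_K)$ with $\sum r_j\le n$ and $\sum jr_j\le2m$. There are at most $BRn^{O(1)}$ admissible signatures and at most $R$ vectors $x$. All counts have $O(n^2)$ bits. Evaluating (1) and (2) by increasing number of vertices therefore takes time $(BRn)^{O(1)}$.

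*The first bound.* There are $O(K^2)$ distinct points, each of multiplicity at most $n^2$, and $R\le(n+1)^K$. So $BR=n^{O(K^2)}$.

*The second bound.* $R$ is at most the number of partitions of integers up to $2m$, which is $2^{O(\sqrt m)}$. The distinct positive degrees sum to at most $2m$, so $L\le2\sqrt m+1$. Thus $\mathcal P_1$ contributes a factor at most $(m+1)^L=2^{O(m^{3/4})}$ to $B$. Bars born at 0 contribute at most $n+1$.

For the remaining bars put $y=m^{1/4}$. For $b\ge1$ and $\mu\ge0$,
$$\ln(1+\mu)\le b\mu/y+\max\{0,\ln(y/b)\}.$$
This is clear when $b\ge y$. When $b<y$ it follows from $1+\mu\le(y/b)(1+b\mu/y)$. Each birth occurs with at most $L+1$ different deaths. Also $\sum_{(b,d)}b\,\mu_{(b,d)}=2m$ over $\mathcal P_0$, and $\sum_{1\le b\le y}\ln(y/b)\le y$. These bars therefore contribute at most
$$2m/y+(L+1)y=O(m^{3/4})$$
to $\ln B$.

*The bijection.* Store the nonzero terms of each sum together with their partial sums. Given an index, binary search selects a term and an index within that term. Write this second index in mixed radix, using the factors of the term as radices. Each digit belonging to a binomial coefficient selects a subset in lexicographic order. The other two digits are passed to recursive calls.

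Both recurrences come from bijections, so this map is a bijection. It makes $O(n)$ calls, and each takes time polynomial in $n$ and $\log(BR)=O(n^2)$. ∎

**Proof of Theorem 3.3.** Redefine a piece as a connected graph on $S$ with a pair $(s_i,\lambda_i)\in\mathcal A$ at each vertex. We require that $s_i$ has value $a_i$ and that $\lambda_i$ contains the multiset of states of the neighbors of $i$. The residual of $i$ is $(s_i,\lambda_i')$, where $\lambda_i'$ is what remains after deleting those states. The number of possible residuals is bounded in terms of $K$ and $|\mathcal Q|$.

Index $r$ and $x$ by these residuals. If $\rho_1=(s,\lambda)$, a split must select a nonempty set of vertices such that $s$ lies in the remaining multiset of each, and their states form a sub-multiset of $\lambda$. Joining deletes $s$ from each selected vertex's multiset, and deletes their states from $\lambda$. Both the condition and the update depend only on $(\sigma_1,\sigma_2,x)$.

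The bijections proving (1) and (2) now apply unchanged. There is one single-vertex piece for each allowed pair of the right value, and "zero residual" means an empty remaining multiset. A decorated graph with all residuals zero is a graph together with a run, so each required graph is counted once.

There are at most $|\mathcal Q|$ values. Hence signatures have bounded dimension and entries at most $n^2$, and the table has polynomial size. ∎

## C Proofs in Section 4

Both subsections use the following form of a classical switch [9, 2].

**Lemma C.1.** *Let $F$ be a graph with $c\ge0$ components, and let $A$ be a nonempty set of new vertices. Let $E$ be a set of edges on $V(F)\cup A$, each meeting $A$. Suppose that $E$ meets every vertex of $A$ and every component of $F$, and that $|E|\ge|A|+c-1$. Then the resulting graph can be made connected in polynomial time by switches $uu',vv'\mapsto uv',vu'$ on $E$, with $u,v\in A$, that keep it simple.*

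*Proof.* Contract each component of $F$. We obtain a multigraph on $|A|+c$ vertices, none of them isolated. If it is disconnected, the bound on $|E|$ forces a cycle, possibly of length two. Take an edge $uu'$ on this cycle and an edge $vv'$ in another component, with $u,v\in A$.

The pairs $uv'$ and $vu'$ are not edges, since they join different components. Deleting $uu'$ leaves its component connected, and the new edges attach both $v$ and $v'$ to it. So the switch lowers the number of components and preserves the hypotheses. ∎

### C.1 Proofs in Section 4.1

Semilinear sets are exactly the sets definable in Presburger arithmetic, and the translations are effective [14]. Each such set has a computable quantifier-free definition by linear inequalities and congruences [15].

If $\Lambda=\bigcup_i(b_i+P_i\mathbb N^{d_i})$ is semilinear, so is the set $\Lambda^*$ of finite sums of its elements. It consists of the vectors $\sum_i(h_ib_i+P_iz_i)$ with $h_i\in\mathbb N$, $z_i\in\mathbb N^{d_i}$, and $z_i=0$ whenever $h_i=0$. All sets below are computable from $K$.

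**Lemma C.2.** *Let $\Gamma$ be the set of $(x,y)\in\mathbb N^K\times\mathbb N^K$ for which some graph consists of $x_j$ old and $y_j$ new vertices of each degree $j$, with no edge between old vertices. Then $\Gamma$ is semilinear.*

*Proof.* Put $\xi=\sum jx_j$ and $\eta=\sum jy_j$. The conditions $\eta\ge\xi$ and $\eta\equiv\xi\pmod2$ are necessary. We show that they suffice when $\eta>4K(K+1)$. The finitely many remaining cases can be checked directly.

Pair each old half-edge with a new one, and pair the remaining new half-edges among themselves. This gives a multigraph with more than $2K(K+1)$ edges. Suppose $uu'$, with $u$ new, is a loop or a repeated edge. At most $2(K+1)$ vertices are equal or adjacent to $u$ or $u'$. So some edge $vv'$, with $v$ new, avoids all of them. Replace these two edges by $uv'$ and $vu'$.

Consider the number of adjacent pairs of distinct vertices. Deleting $uu'$ loses no pair. If $vv'$ is a loop, the switch loses none and gains at least one. Otherwise it loses at most one and gains two. The number therefore increases, and the process ends at a simple graph. ∎

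Now allow pieces on any ordered set with nondecreasing values in $\{0,\dots,K\}$. Let $\Sigma_k$ be the set of signatures of pieces with all values at most $k$.

**Lemma C.3.** *Each $\Sigma_k$ is semilinear.*

*Proof.* We use induction from $\Sigma_{-1}=\emptyset$. Apart from $\Sigma_{k-1}$ and the single vertex of value $k$, we must describe the pieces with at least two vertices and largest value $k$. Such a piece consists of the set $A$ of vertices of value $k$, the components $F_1,\dots,F_c$ of the rest, and the set $E$ of edges meeting $A$.

For each component, record its diagram and the numbers $z_{ij}$, $0\le j\le i\le K$, of vertices that have residual $i$ in that component and meet $j$ edges of $E$. This record lies in the semilinear set
$$\Lambda=\Bigl\{(\Delta,z):\ \bigl(\Delta,(\textstyle\sum_jz_{ij})_i,\rho\bigr)\in\Sigma_{k-1}\text{ for some }\rho,\ \ \sum_{i,j}jz_{ij}\ge1\Bigr\}.$$
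Let $(\Delta',z)\in\Lambda^*$ be the sum of the records. Then $c$ is the number of infinite bars of $\Delta'$ in dimension 0.

For $1\le j\le k$, let $y_j$ count the vertices of $A$ of degree $j$, and put $y_j=0$ for all other $j$. Put $\nu=\sum y_j$, $x_j=\sum_iz_{ij}$ for $j\ge1$, and $e=\frac12\sum_j j(x_j+y_j)$. Then
$$(x,y)\in\Gamma,\qquad \nu\ge1,\qquad e\ge\nu+c-1.\tag{3}$$
By Lemma 2.2, the signature of the piece satisfies
$$\Delta=\operatorname{mg}_{k,e}\bigl(\Delta'+\nu\cdot(k,\infty)\bigr),\qquad r_h=y_{k-h}+\sum_{i-j=h}z_{ij},\qquad y_{k-\rho}\ge1,\tag{4}$$
where the $\nu$ added bars are in dimension 0.

Conversely, suppose $(\Delta',z)\in\Lambda^*$, $y$ and $(\Delta,r,\rho)$ satisfy (3) and (4). Realize the summands of $(\Delta',z)$ by disjoint pieces, and add $\nu$ vertices of value $k$. Since $(x,y)\in\Gamma$, there is an edge set $E$ with the required degrees. It meets every new vertex and every old piece, so Lemma C.1 makes the graph connected. Order the vertices by value, placing a new vertex of residual $\rho$ last. The resulting piece has signature $(\Delta,r,\rho)$.

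Conditions (3) and (4) are Presburger definable, because $\operatorname{mg}_{k,e}$ is affine in the diagram and $e$ once the least birth is fixed. ∎

**Proof of Theorem 4.1.** Let $\mathcal R_0$ be the set of diagrams of signatures in $\Sigma_K$ with all residuals zero. The realizable diagrams form the semilinear set $\mathcal R_0^*$. Evaluating a quantifier-free formula for it proves part 1.

A split gives a nonzero term of (1) exactly when $\sigma_1,\sigma_2\in\Sigma_K$, $n_k(\sigma_1)\ge1$ and $n_{k'}(\sigma_2)\ge1$. A term of (2) is nonzero exactly when $\Delta\in\mathcal R_0$, $D'-\Delta\in\mathcal R_0^*$ and $n_k(\Delta)\ge1$. These relations are Presburger definable. So is the statement that given initial coordinates of $(\sigma_1,\sigma_2,x)$, or of $\Delta$, extend to a nonzero term for a given $\sigma$, or $D'$. Precompute quantifier-free formulas for all these statements. They depend only on $K$.

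Now follow (2) and (1) downward from $D$. Choose each term one coordinate at a time, trying the values $0,\dots,n^2$ and keeping those that extend. Then choose the vertex subsets one element at a time, subject to their prescribed sizes.

These choices form a tree of polynomial depth and branching, and the children of a node can be found in time $f(K)n^{O(1)}$. Every branch ends in a graph, because only nonzero terms are chosen. By the bijections of Appendix B, the leaves correspond one-to-one to $\mathcal H(D)$. Depth-first traversal proves part 2, and a random descent proves part 3. ∎

### C.2 Proofs in Section 4.2

**Proof of Theorem 4.3.** *From a graph to a plan.* Let $H_k$ be the subgraph of $H$ induced by the vertices of degree at most $k$. Make a node $t$ of level $k$ for each component $C_t$ of $H_k$ that contains a vertex of degree $k$. Let $V_t$ be the set of those vertices, and order the nodes by inclusion of the $C_t$. The children of $t$ are then the components of $C_t-V_t$.

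Every edge joins the classes of comparable nodes. Put $n_t=|V_t|$, and let $J_{st}$ count the edges between $V_s$ and $V_t$, or inside $V_t$ if $s=t$. Simplicity gives (P1), the degrees give (P2), and connectedness of $C_t$ gives (P3) and (P4). The diagrams agree by Lemma 2.2.

*From a plan to a graph.* We start with the construction of [2, Section 2]. Take disjoint sets $V_t$ of sizes $n_t$, and place $J_{st}$ edges arbitrarily between $V_s$ and $V_t$. This is possible by (P1), and the average degree in $V_t$ is $k_t$ by (P2).

If $u,v\in V_t$ have $\deg u>k_t>\deg v$, some neighbor $u'\ne v$ of $u$ is not adjacent to $v$. Replace $uu'$ by $vu'$. This preserves $J$ and reduces the total deviation from the required degrees, so all degrees are correct after polynomially many steps.

Put $C_t=\bigcup_{s\preceq t}V_s$. We make these sets connected in order of increasing level. Suppose $|C_t|\ge2$, and let $E_t$ be the set of the $m_t$ edges inside $C_t$ that meet $V_t$. These edges have at least $n_t$ ends in $V_t$. Indeed, (P4) gives $m_t\ge n_t$ if $c_t\ge1$, and $2m_t\ge2n_t-2\ge n_t$ if $c_t=0$.

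Suppose some $v\in V_t$ meets no edge of $E_t$. Then some $u\in V_t$ meets at least two; let $uu'$ be one of them. Since $u$ and $v$ have equal degree, $v$ has a neighbor $v'\notin C_t$ that is not adjacent to $u$. Replace $uu',vv'$ by $uv',vu'$. Repeating this, we ensure that $E_t$ meets every vertex of $V_t$. By (P3) and (P4), Lemma C.1 now makes $C_t$ connected.

Each switch exchanges neighbors between two vertices of $V_t$. It therefore preserves the degrees and $J$, and it changes no edge inside a set $C_s$ treated earlier. At the end, induction and Lemma 2.2 show that $C_t$ has diagram $D_t$ for every $t$. ∎

**Proof of Corollary 4.4.** (1) If $cc_{\max}=1$, the forest must be a path with one node for each birth value. The target determines $n_t$. It also determines $m_t$, as the number of deaths at $k_t$ plus the number of cycles born there. Check that (P4) holds and that these numbers give the diagram $D$.

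Condition (P3) says that $J_{tt}\le m_t-1$ at every node but the lowest. It remains to find a nonnegative integer triangular matrix $J$ with column sums $m_t$, row sums $k_tn_t-m_t$, and given upper bounds on its entries. This is a maximum-flow problem.

(2) All levels range over the $L$ birth values. Consider a subtree whose root has level $k$. Let $\nu_j$, for $j>k$, be the size of its ancestor at level $j$, or zero if there is none. Let $e_j$ be the total number of edges that the subtree sends to that ancestor. The conditions at the nodes of the subtree depend on the rest of the plan only through $\nu$. The rest of the plan depends on the subtree only through its diagram $\Delta$ and the vector $e$.

We compute the set $\mathcal T(k,\nu)$ of attainable pairs $(\Delta,e)$ by increasing $k$, discarding vectors with an entry above $n^2$. Try each root size $n_t\le n$. The possible children are the members of $\mathcal T(k',(0,\dots,0,n_t,\nu))$ with $k'<k$ and $e_k\ge1$; this enforces (P3). Compute all sums of such members by the knapsack recurrence. A sum determines $c_t$, which is its number of infinite bars in dimension 0. For each sum, try all values of $J_{tu}$ for $u\succeq t$, test (P1), (P2) and (P4), and record the resulting pair.

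The target is realizable exactly when it is a sum of diagrams from the sets $\mathcal T(k,0)$. All vectors have $O(L^2)$ coordinates, so the time is $n^{O(L^2)}$. Stored witnesses give a plan, and Theorem 4.3 gives a graph. ∎

## D Proof of Theorem 5.1

A realization is a certificate of polynomial size, so the problem is in NP. For hardness we use two published results.

- **Schaefer [16].** Satisfiability of conjunctions of a nonempty Boolean relation is NP-complete, unless the relation contains a constant tuple or is closed under one of AND, OR, majority and ternary XOR.
- **Gale–Ryser [17, 18].** A bipartite graph with degree sequences $p$ and $\alpha$, of equal sums, exists if and only if $p$ is majorized by the conjugate partition of $\alpha$.

The relation "exactly two of four" has no constant tuple. The tuples $1100,0011$ rule out AND and OR, and $1100,1010,1001$ rule out the other two operations. So its satisfiability problem is NP-complete.

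We may assume that the variables in each clause are distinct. To arrange this, replace a repeated occurrence of $x$ by a fresh $x'$, and add the clauses $(x,y_1,y_2,y_3)$ and $(x',y_1,y_2,y_3)$ with fresh $y_j$. We also assume that there is a clause and that every variable occurs.

### D.1 Balanced Sets

For a variable $x$ occurring in $o$ clauses, create the following weighted *items*:

- for each clause containing $x$, a positive item of weight $1$ and a negative item of weight $0$;
- a further positive item $x^+$ of weight $-o$, and a further negative item $x^-$ of weight $0$.

Partition the items in two ways. The *first partition* groups them by variable. The *second partition* has a group for the four positive items of each clause, a group for its four negative items, and a group $\{x^+,x^-\}$ for each variable.

A set of items is *balanced* if it contains half of every group in both partitions, and has weight zero within each variable.

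A satisfying assignment gives a balanced set: take the positive items of the true variables and the negative items of the false ones. Conversely, the weight condition forces a balanced set to contain all or none of the positive items of each variable. The groups of positive clause items then show that the corresponding assignment is satisfying.

Let $N=2\ell\ge16$ be the number of items. Number the groups of each partition consecutively from 1. Let $g(i),h(i)\le N$ be the two groups of item $i$, and let $w_i\in(-N/2,1]$ be its weight. The triples $(g(i),h(i),w_i)$ are distinct. Put
$$T=3N^2,\qquad P=2N^3T,\qquad Q=2N^2P,$$
$$p_i=T\bigl(2Ng(i)+w_i\bigr),\qquad q_i=3Ph(i).$$
We have $0<p_i<P$, and $p_i$ determines $g(i)$ and $w_i$. So the numbers $p_i+q_i$ are distinct.

Let $\mathcal C_p$ be the multiset of the $p_i$ over positive items. Let $\mathcal C_q$ be the multiset of all $q_i$ with each multiplicity halved. Both have $\ell$ entries, all at least $T$. Their sums satisfy $s_p\le\frac34P$ and $s_q\le\frac34Q$. With $\delta=\binom{\ell+1}2\le N^2/2$, this gives
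$$\delta+s_p<P-1,\qquad \delta+s_q<Q-1.\tag{5}$$

### D.2 The Target

The *block* with parameters $(\mathcal C,M)$ is the complete graph on $[M]$ with the $\delta$ edges inside $[\ell+1]$ removed. Give vertex $u$ a further
$$\alpha_u=|\{c\in\mathcal C:c\ge u\}|$$
half-edges, so that $\mathcal C$ is the conjugate partition of $\alpha$. The *prescribed degree* of $u$ is its degree in the block plus $\alpha_u$. We use four blocks:
$$U_1:(\mathcal C_p,P),\qquad U_2:(\mathcal C_p,2P),\qquad W_1:(\mathcal C_q,Q),\qquad W_2:(\mathcal C_q,2Q).$$

In each block, the prescribed degree is $M-1$ for $u\le\ell+1$ and $M-1+\alpha_u$ otherwise. It lies in $[M-1,M-1+\ell]$. Vertices $1$ and $M$ both have prescribed degree $M-1$, and vertex $M$ is adjacent to all other vertices of its block.

Add one vertex of prescribed degree $p_i+q_i$ for each item $i$. These degrees lie strictly between $3P$ and $(3N+1)P$. The degree ranges of $U_1$, $U_2$, the items, $W_1$ and $W_2$ are therefore disjoint and occur in this order.

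Define $m_k$ as the sum of three terms:

- the number of block edges whose endpoints have larger prescribed degree $k$;
- the number $p_i$, if $k=p_i+q_i$;
- the sum of $\alpha_u$ over the vertices of $W_1\cup W_2$ of prescribed degree $k$.

The target $D$ has one bar in $\mathcal P_0$ for each vertex, born at its prescribed degree. Two of the bars are $(P-1,\infty)$ and $(2P-1,\infty)$, and all others are diagonal. The multiplicity of $(k,\infty)$ in $\mathcal P_1$ is $m_k$ minus the number of deaths at $k$.

These multiplicities are nonnegative. Each block vertex other than $M$ contributes its edge to $M$, and each item contributes $p_i\ge1$. In $W_1$ and $W_2$, the term $\alpha_1\ge1$ accounts for vertex $M$ itself. The target has $O(N^7)$ vertices and can be computed in polynomial time.

### D.3 From an Assignment to a Graph

Let $S_1$ be the balanced set given by a satisfying assignment. Its complement $S_2$ is given in the same way by the opposite assignment.

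For $j=1,2$, the multiset $\{p_i:i\in S_j\}$ arises from $\mathcal C_p$ by replacing, for some variables, the entries of that variable by their mean. It is therefore majorized by $\mathcal C_p$. Also $\{q_i:i\in S_j\}=\mathcal C_q$. By Gale–Ryser, we can join each $i\in S_j$ to $p_i$ vertices of $U_j$ and to $q_i$ vertices of $W_j$, using every half-edge once.

The resulting graph has the prescribed degrees and has $m_k$ edges of value $k$. Every nonempty sublevel graph of $U_j\cup S_j\cup W_j$ is connected. Indeed, vertex $M$ connects each block from its first level onward, every item has a neighbor in $U_j$, and vertex $1$ of $W_j$ has a neighbor in $S_j$. So the diagram is $D$.

### D.4 From a Graph to a Balanced Set

Let $H$ realize $D$, and name its vertices as above, consistently with their degrees. It has $m_k$ edges of value $k$. It has two components, of minimum degrees $P-1$ and $2P-1$.

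**Each block is connected.** For a block of size $M$, let $e_0$ count the edges of $H$ inside it. Let $e_-$ and $e_+$ count the edges from it to earlier and to later degree ranges. Put $I=\binom M2-\delta$. The numbers $m_k$ determine $e_0+e_-$, and the degrees determine $2e_0+e_-+e_+$. Hence
$$\begin{aligned}
e_0+e_-&=I, & e_0+e_+&=I+s_p &&\text{for }U_1,U_2,\\
e_0+e_-&=I+s_q, & e_0+e_+&=I &&\text{for }W_1,W_2.
\end{aligned}\tag{6}$$

For $U_1$ we have $e_-=0$, so $e_0=I$ and $e_+=s_p$. Thus $U_2$ has $e_-\le s_p$ and $e_0\ge I-s_p$. Similarly, $W_2$ has $e_+=0$, $e_0=I$ and $e_-=s_q$, so $W_1$ has $e_0\ge I-s_q$. By (5), each block has fewer than $M-1$ non-edges, and so it is connected.

**Each component contains one $U$-block and one $W$-block.** The minimum degrees place $U_1$ and $U_2$ in different components. Suppose a component contains neither $W_1$ nor $W_2$. It has at most $2P+N<3P$ vertices, so it contains no item. It therefore equals some $U_j$, which contradicts $e_+-e_-=s_p>0$ in (6).

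In particular, no edge joins $U_1$ to $U_2$ or $W_1$ to $W_2$. By (6), every block has exactly $\delta$ non-edges.

**The items in a component are balanced.** Let $S$ be the set of items in either component, and let $U$ be the $U$-block of that component. Item $i\in S$ is the only vertex of its degree, so it has exactly $p_i$ neighbors of lower degree and $q_i$ of higher degree. For an integer $\theta\ge0$, at least $p_i-N-\theta$ of its neighbors lie in $\{u\in U:u>\theta\}$.

A vertex $u\in U$ has degree at most $M-1+\alpha_u$. So its number of neighbors outside $U$ is at most $\alpha_u$ plus its number of non-neighbors in $U$. Writing $z^+=\max\{z,0\}$, we obtain
$$\sum_{i\in S}(p_i-\theta)^+\le N^2+2\delta+\sum_{u>\theta}\alpha_u\le 2N^2+\sum_{c\in\mathcal C_p}(c-\theta)^+.$$
If $T$ divides $\theta$, the first and last sums are multiples of $T>2N^2$. Hence
$$\sum_{i\in S}(p_i-\theta)^+\le\sum_{c\in\mathcal C_p}(c-\theta)^+.\tag{7}$$
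The same argument in the $W$-block proves (7) with $q$ in place of $p$.

Fix a group $g$ of the first partition, and let $\theta$ be $T(2Ng-N)$ or $T(2Ng-N+1)$. Then $p_i>\theta$ exactly when $g(i)\ge g$. In each group, the positive items are half of the items and carry half of the sum of the $p_i$. So the left sides of (7) for the two components add up to exactly twice the right side, and both inequalities are equalities.

Put $\epsilon_i=1$ for $i\in S$ and $\epsilon_i=-1$ otherwise. We have shown that
$$\sum_{g(i)\ge g}\epsilon_i(p_i-\theta)=0$$
for two values of $\theta$. Thus $\sum\epsilon_i=\sum\epsilon_ip_i=0$ over the items with $g(i)\ge g$. Taking differences in $g$ gives the same equalities within each group. So $S$ contains half of each group and half of its total weight, which is zero.

The same reasoning for $q$, with $\theta=3Ph-P$ and $\theta=3Ph-2P$, shows that $S$ contains half of each group of the second partition. Hence $S$ is balanced. This proves NP-hardness with two off-diagonal points.

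### D.5 Connected Targets

Let $n$ be the number of vertices of $D$. All its prescribed degrees are below $n-1$. Form $D^+$ by increasing every finite coordinate by one, adding a bar $(n,\infty)$ in dimension 0, and applying $\operatorname{mg}_{n,n}$.

By Lemma 2.2, adding a universal vertex to a realization of $D$ gives a realization of $D^+$. Conversely, a realization of $D^+$ has $n+1$ vertices, and its unique vertex of degree $n$ is universal. Deleting that vertex removes the last level and lowers all other degrees by one, which gives a realization of $D$.

The 0-dimensional part of $D^+$ has two off-diagonal points, and only one of them is infinite. ∎
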